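# Risk Sharing with Neural Networks beyond Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to compute an optimal sharing of a bounded loss among $n$ agents whose risk measures are only assumed to be monotone and law-invariant. We give a deterministic algorithm, polynomial in $n$ for every accuracy $\varepsilon$. It outputs a ReLU network whose total risk is at most the optimal one and which leaves an expected loss of at most $\varepsilon$ unassigned. If one of the risk measures is Lipschitz, this yields an exact allocation within $O(\varepsilon)$ of the inf-convolution. The algorithm evaluates the risk measures $n^{O(1/\varepsilon)}$ times, and we prove that $n^{\Omega(1/\varepsilon)}$ evaluations are necessary. We also show that computing the inf-convolution of two distortion risk measures is strongly NP-hard, and that no approximation scheme exists under heterogeneous beliefs unless P = NP.

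## 1 Introduction

Suppose that $n$ agents, with risk measures $\rho_1,\dots,\rho_n$, have to divide a random loss $X\ge 0$ into shares $X_1,\dots,X_n$. The smallest total risk they can reach is the *inf-convolution*

$$
V(X):=\rho_1\square\cdots\square\rho_n(X):=\inf\Big\{\sum_{i=1}^n\rho_i(X_i)\ :\ X_i\ge0,\ \sum_{i=1}^nX_i=X\Big\}. \tag{1}
$$

For convex risk measures the problem goes back to [2]. If they are also law-invariant, an optimal allocation can be found among increasing Lipschitz functions of $X$ [7, 12]. Burzoni, Doldi and Monzio Compagnoni [4] observed that solutions were nevertheless being worked out one case at a time, and looked for a numerical method requiring few assumptions. They proved that, for law-invariant convex risk measures, the infimum can be taken over neural networks and can be estimated consistently from data. They do not bound the size of the network or the work needed to find it.

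Convexity excludes Value at Risk, Range Value at Risk, the probability weighting of behavioral finance, and quantile-based solvency constraints. Without it, optimal shares need not be monotone or continuous in $X$, and the known solutions concern particular classes. These include quantile-based risk measures [5], risk measures consistent with second-order stochastic dominance [14], and risk-seeking agents [13]. For two agents with general distortions, the recent paper [9] solves the cases where one agent uses Value at Risk or $X$ is Bernoulli. It also shows that the Pareto frontier may be non-convex. The effect of constraints on comonotonicity is studied in [3].

On the computational side, Phade and Anantharam [18] proved NP-hardness of a lottery allocation problem with rank-dependent users, where the numbers of users and of resources are part of the input. Haus [11] studied the complexity of coupling *prescribed* marginals so that their sum is nearly constant. We know of no algorithm for (1) with general non-convex risk measures that has a guarantee and avoids a search exponential in $n$.

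We show that convexity can be dropped altogether. For arbitrary monotone law-invariant $\rho_i$, and $X$ continuously distributed in $[0,1]$, Theorem 2.2 constructs a ReLU network $f$ with $f_i\ge0$ and $\sum_if_i(x)\le x$ such that

$$
\sum_{i=1}^n\rho_i(f_i(X))\le V(X),\qquad \mathbb E\Big[X-\sum_{i=1}^nf_i(X)\Big]\le\varepsilon .
$$

The construction takes time polynomial in $n$, and no continuity is required of the $\rho_i$. If a single agent has a Lipschitz risk measure, such as Expected Shortfall, that agent can take the remainder at a cost $O(\varepsilon)$. The same method reaches the non-convex parts of the Pareto frontier (Corollary 2.3).

Section 4 shows that the result is sharp in three respects.

1. The number $n^{O(1/\varepsilon)}$ of evaluations of the risk measures is optimal up to the constant in the exponent, for every $n\ge2$ (Theorem 4.1).
2. For distortion risk measures the exponent of $n$ can be made independent of $\varepsilon$ (Proposition 3.7). A running time polynomial in $1/\varepsilon$ is impossible even for two agents, unless P = NP (Theorem 4.2).
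3. Law invariance must refer to a common probability. If beliefs differ, reaching a certain fixed accuracy is NP-hard (Theorem 4.3).

The proof of Theorem 2.2 is in Section 3. Its main step is Proposition 3.2. Consider a group of agents, each of whom rarely pays a large amount. What the group can cover, under the best dependence structure, is determined up to a small error by a bounded number of additive statistics of the marginals. Only boundedly many agents fail to be of this kind, and dynamic programming locates them. The constants are large, so the result settles the complexity of the problem without offering a practical substitute for gradient-based training.

Several ingredients have precedents. The separation of large and small pieces is classical in bin packing [6], and [10] treats scheduling with exclusion constraints similar to those arising here. Our handling of small payments is a quantitative relative of the asymptotic description of aggregation sets by the convex order, due to Mao and Wang [15]. The rounding in Lemma 3.5 is the Shapley–Folkman argument, as in [1].

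We use the following notation. We write $[n]=\{1,\dots,n\}$ and $x^+=\max(x,0)$, and $\mathcal P$ is the set of probability laws on $[0,1]$. A law $\mu$ has mean $e(\mu)$, tail function $\bar F_\mu(y)=\mu((y,\infty))$ and left-continuous quantile function $q_\mu$. For $\mu\in\mathcal P$ we set $q_\mu(0)=0$. We write $\mu\preceq\nu$ if $\bar F_\mu\le\bar F_\nu$, and

$$
W_1(\mu,\nu)=\int_{\mathbb R}|\bar F_\mu-\bar F_\nu|\,dy=\int_0^1|q_\mu-q_\nu|\,du .
$$

Probability spaces are extended whenever additional randomness is needed. In particular, any $Y\sim\nu$ can be written as $q_\nu(U)$ with $U$ uniform. Then $Y'=q_\mu(U)$ has law $\mu$ and $\mathbb E|Y-Y'|=W_1(\mu,\nu)$, and $Y'\le Y$ if $\mu\preceq\nu$. We call this the *monotone coupling*.

## 2 The theoretical framework

Random variables represent losses, so our sign convention is opposite to that of [4].

**Definition 1.** A *risk functional* is a map $\rho:\mathcal P\to[0,\infty]$ such that $\rho(\delta_0)=0$ and $\rho(\mu)\le\rho(\nu)$ whenever $\mu\preceq\nu$. We write $\rho(Y)$ for its value at the law of $Y$. It is *$L$-Lipschitz* if it is finite and $|\rho(\mu)-\rho(\nu)|\le LW_1(\mu,\nu)$.

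A *monetary risk measure* is a monotone map $\rho:L^\infty\to\mathbb R$ with $\rho(0)=0$ and $\rho(Y+c)=\rho(Y)+c$ for $c\in\mathbb R$. Every law-invariant monetary risk measure defines a risk functional. Examples are the *distortion risk measures*

$$
\rho_g(Y)=\int_0^\infty g(\mathbb P(Y>y))\,dy+\int_{-\infty}^0\big(g(\mathbb P(Y>y))-1\big)\,dy,
$$

where $g$ is non-decreasing, $g(0)=0$ and $g(1)=1$. We do not assume that $g$ is concave. Expected Shortfall and the entropic risk measure are Lipschitz on $\mathcal P$. The value $+\infty$ allows for constraints such as exposure limits and ceilings on Value at Risk.

**Definition 2.** An *allocation* of $X$ is a vector of non-negative random variables with sum $X$, possibly defined on an extension of the probability space. The infimum in (1) runs over all allocations.

The benchmark $V(X)$ may therefore use external lotteries. The sign constraint is standard for non-convex problems, whose unconstrained value can be $-\infty$ (see [9]). For law-invariant convex monetary risk measures it does not change the value. Indeed, by [7, Theorem 2.5] there is an optimum of the form $(f_i(X))_i$ with increasing $f_i$ summing to the identity, and one may take $f_i(0)=0$ by cash additivity.

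The following is in force in Sections 2 and 3.

**Assumption 2.1.** We have $n\ge2$, and $\rho_1,\dots,\rho_n$ are risk functionals. The loss $X$ takes values in $[0,1]$ and has a continuous distribution function, and $V(X)<\infty$.

### 2.1 Computation of inf-convolutions via neural networks

**Definition 3.** A *network with $k$ neurons* is a map $f:[0,1]\to\mathbb R^n$ of the form $f(x)=\sum_{j=1}^kw_j(x-b_j)^+$, with $w_j\in\mathbb R^n$ and $b_j\in[0,1]$.

An algorithm may ask for values of the $\rho_i$ and for quantiles of $X$. We treat finite answers as rational numbers, and state running times up to a factor polynomial in their bit length. Real values of $\rho_i$ can be rounded down to multiples of $\varepsilon/n$. This produces risk functionals again and changes any total risk by at most $\varepsilon$.

**Theorem 2.2.** *There is a deterministic algorithm which, given $\varepsilon\in(0,1]$, returns a network $f$ with $O(\varepsilon^{-1}n\log n)$ neurons such that $f_i\ge0$ and $\sum_if_i(x)\le x$ on $[0,1]$, and*

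$$
\sum_{i=1}^n\rho_i(f_i(X))\le V(X),\qquad \mathbb E\Big[X-\sum_{i=1}^nf_i(X)\Big]\le\varepsilon. \tag{2}
$$

*It evaluates the $\rho_i$ at $n^{O(1/\varepsilon)}$ finitely supported laws and runs in time*

$$
n^{O(1/\varepsilon)}\,2^{O(\varepsilon^{-1}\log^2(2/\varepsilon))}. \tag{3}
$$

*All implied constants are absolute.*

**Corollary 2.3.**

1. *If $\rho_1$ is $L$-Lipschitz, one can compute within the same bounds a network $g$ such that $g(X)$ is an allocation of $X$ and $\sum_i\rho_i(g_i(X))\le V(X)+L\varepsilon$.*
2. *If $\rho_1$ is finite and weakly continuous on $\mathcal P$, the infimum in (1) can be restricted to allocations given by networks.*
3. *Suppose that some allocation satisfies $\rho_i(X_i)\le c_i<\infty$ for all $i$. Given the $c_i$, the first inequality in (2) can be replaced by $\rho_i(f_i(X))\le c_i$ for all $i$.*

*Proof.* Put $g_1(x)=x-\sum_{i\ge2}f_i(x)$ and $g_i=f_i$ for $i\ge2$. Then $g(X)$ is an allocation and $\mathbb E|g_1(X)-f_1(X)|\le\varepsilon$. This proves item 1. It also proves item 2, because $(\mathcal P,W_1)$ is compact and $\rho_1$ is then uniformly continuous. For item 3, apply the theorem to the functionals equal to $0$ on $\{\rho_i\le c_i\}$ and to $+\infty$ elsewhere. ∎

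*Remark 1.* Without any continuity, the remainder in (2) cannot be removed. Let $X$ be uniform on $[1/2,1]$ and $\rho_1(Y)=\rho_2(Y)=\mathbf 1\{\mathbb P(Y>0)>1/2\}$, so that $V(X)=0$. If continuous $f_1,f_2\ge0$ sum to the identity, the open sets $\{f_i>0\}$ cover the connected set $[1/2,1]$. One of them then has probability greater than $1/2$.

*Remark 2.* If all the $\rho_i$ are real-valued, vanish at $\delta_0$ and are $L$-Lipschitz, monotonicity is not needed either. The maps $\rho_i+Le$ are $2L$-Lipschitz risk functionals, and passing to them adds the constant $L\,\mathbb EX$ to the total risk of every allocation.

## 3 Construction of the network

Fix $m=\lceil36/\varepsilon\rceil$. For finitely supported laws define the *deficit*

$$
\Delta(\mu_1,\dots,\mu_k;\nu):=\min\Big\{\mathbb E\Big(S-\sum_{i=1}^kY_i\Big)^+ :\ Y_i\sim\mu_i,\ S\sim\nu\Big\}.
$$

We first look for laws $\mu_1,\dots,\mu_n$ with total risk at most $V(X)$ and a small deficit. We then couple them and turn the coupling into a network.

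### 3.1 Finite families of laws

For integers $M\ge1$ and $r\ge0$ let

$$
G(M,r)=\{j2^{-k}/M:\ 0\le j\le M,\ 0\le k\le r\}.
$$

Let $\mathcal N(M,r)$ be the set of laws supported on $G(M,r)$ whose tail function also takes values in $G(M,r)$.

**Lemma 3.1.** *We have $|\mathcal N(M,r)|\le4^{M(r+1)}$. Every $\mu\in\mathcal P$ has a rounding $\mu^-\in\mathcal N(M,r)$ with*

$$
\mu^-\preceq\mu,\qquad e(\mu)-e(\mu^-)\le\frac4M\big(e(\mu)+2^{-r}\big).
$$

*Proof.* Let $G=G(M,r)$ and $d=|G|-1\le M(r+1)$. A law in $\mathcal N(M,r)$ is determined by a non-increasing sequence of $d$ elements of $G$. There are $\binom{2d}{d}\le4^d$ such sequences.

For $y\in[0,1]$ let $\lfloor y\rfloor_G$ be the largest element of $G$ not exceeding $y$. If $k\le r$ is maximal with $y\le2^{-k}$, then

$$
y-\lfloor y\rfloor_G\le2^{-k}/M\le(2y+2^{-r})/M .
$$

For $Y\sim\mu$ define $\bar F_{\mu^-}(y)=\lfloor\mathbb P(\lfloor Y\rfloor_G>y)\rfloor_G$. Each of the two roundings lowers the mean by at most $(2e(\mu)+2^{-r})/M$. ∎

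The error is proportional to the mean, up to the term $2^{-r}$. This is what allows it to be summed over many agents. We use two families:

$$
\mathcal L=\mathcal N(m,\lceil\log_2n\rceil),\qquad \mathcal M=\mathcal N(mh,h),\qquad\text{where } h=\lceil13\log_2m\rceil+1 .
$$

The first describes individual shares and the second describes totals over groups. We have $|\mathcal L|=n^{O(m)}$ and $|\mathcal M|=2^{O(m\log^2m)}$.

### 3.2 Pooling agents who rarely pay large amounts

Let $a_k=m^{-3}(1+1/m)^{k-1}$, and let $K$ be the largest index with $a_K\le1$. Put $a=(a_1,\dots,a_K)$ and $J_k=[a_k,a_{k+1})$. Then $K\le1+3(m+1)\ln m$, and since $m\ge36$,

$$
K+m\le m^2 .
$$

For an integrable $Z\ge0$ and $l\in[m]$ put $T_l(Z)=\int_{1-l/m}^1q_Z(u)\,du$. This is a positive multiple of an Expected Shortfall, so it is monotone and subadditive in $Z$.

**Definition 4.** A law $\mu\in\mathcal P$ is *light* if $\mu([a_1,1])\le m^{-10}$. The *statistics* of $\mu$ are the $K+m$ numbers

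$$
p_k(\mu)=\mu(J_k),\qquad t_l(\mu)=T_l\big(Y\mathbf 1_{\{Y<a_1\}}\big),\qquad\text{where } Y\sim\mu .
$$

Under any coupling, a group of agents makes on average $\sum_jp_k(\mu_j)$ payments in $J_k$. The total $R$ of its payments below $a_1$ satisfies $T_l(R)\le\sum_jt_l(\mu_j)$. The next result shows that, for light laws, these are essentially the only restrictions, whatever the size of the group.

**Proposition 3.2.** *Let $(\mu_j)_j$ be a finite family of light laws. Let $(N,R)$ be a random element of $\mathbb N_0^K\times[0,\infty)$ such that, for all $k\in[K]$ and $l\in[m]$,*

$$
\mathbb EN_k\le\sum_jp_k(\mu_j)+m^{-3},\qquad T_l(R)\le\sum_jt_l(\mu_j)+m^{-1}. \tag{4}
$$

*Then there are $Y_j\sim\mu_j$, defined jointly with $(N,R)$, such that*

$$
\mathbb E\Big(\min\{1,\,a\cdot N+R\}-\sum_jY_j\Big)^+\le\frac5m .
$$

*Proof.* Replace $R$ by $\min\{R,1\}$. Whenever $\sum_kN_k>m^3$, decrease the entries of $N$ until their sum is $m^3$. These changes preserve (4). They also preserve $\min\{1,a\cdot N+R\}$, because $a_k\ge m^{-3}$.

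*Step 1: small payments.* Let $B_l=(1-l/m,\,1-(l-1)/m]$ for $l\in[m]$. Write $R=q_R(U)$ with $U$ uniform, and let $\Lambda$ be the index with $U\in B_\Lambda$. Let $q_j$ be the quantile function of $Y\mathbf 1_{\{Y<a_1\}}$ for $Y\sim\mu_j$, and put

$$
r_l=m\int_{B_l}q_R\,du,\qquad z_l=m\sum_j\int_{B_l}q_j\,du .
$$

Since $q_R$ is monotone with values in $[0,1]$, we have $\mathbb E(R-r_\Lambda)^+\le1/m$.

The vectors $r$ and $z'=z+(1,0,\dots,0)$ are non-negative and non-increasing. By (4), every partial sum of $r$ is at most the corresponding partial sum of $z'$. By the characterization of weak majorization [16, Section 2.C], there is a doubly stochastic matrix $A$ with $r\le Az'$. Set $M=(Az)_\Lambda$. Since $r_\Lambda\le1$,

$$
r_\Lambda\le\min\{M,1\}+A_{\Lambda1},\qquad \mathbb EA_{\Lambda1}=1/m .
$$

Let $\mathcal G=\sigma(N,U)$. Given $\mathcal G$, and independently for each $j$, choose an index $l$ with probability $A_{\Lambda l}$, choose $U_j$ uniformly in $B_l$, and put $Z_j=q_j(U_j)$. The columns of $A$ sum to one, so $U_j$ is unconditionally uniform. Given $\mathcal G$, the $Z_j$ are independent and take values in $[0,m^{-3}]$. Their sum has conditional mean $M$, and therefore conditional variance at most $m^{-3}M$.

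*Step 2: large payments.* Put $P_k=\sum_jp_k(\mu_j)+m^{-3}$. Given $\mathcal G$, form a list containing $N_k$ *requests* of class $k$ for each $k$. The requests act independently of each other and of the $Z_j$. A request of class $k$ selects agent $j$ and an amount $y\in J_k$ with probability $\mu_j(dy)/P_k$. With the remaining probability $m^{-3}/P_k$ it selects nobody.

If agent $j$ is selected, let $Y_j'$ be the amount of the first request selecting $j$. Otherwise let $Y_j'=Z_j$.

For a Borel set $C\subset(0,a_1)$ we have $\mathbb P(Y_j'\in C)\le\mathbb P(Z_j\in C)=\mu_j(C)$. For $C\subset J_k$, a union bound and (4) give

$$
\mathbb P(Y_j'\in C)\le\mathbb E[N_k]\,\mu_j(C)/P_k\le\mu_j(C).
$$

The law of $Y_j'$ is therefore $\preceq\mu_j$. By monotone coupling there is $Y_j\ge Y_j'$ with law exactly $\mu_j$.

*Step 3: the deficit.* The expected number of requests selecting nobody is at most $Km^{-3}\le1/m$. Since the laws are light, a given request selects a given agent with probability at most $m^{-10}/m^{-3}=m^{-7}$. There are at most $m^6$ pairs of requests, so the expected number of requests selecting a previously selected agent is at most $1/m$. Every other request of class $k$ produces a payment of at least $a_k$. As $a_k\le1$, the total payment $W$ of the selected agents satisfies

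$$
\mathbb E(a\cdot N-W)^+\le2/m .
$$

Let $Z$ be the sum of the $Z_j$ over the unselected agents. Given $\mathcal G$, each agent is selected with probability at most $m^{-4}$, independently of the $Z_j$. Hence

$$
\mathbb E[(M-Z)^+\mid\mathcal G]\le\sqrt{m^{-3}M}+m^{-4}M .
$$

Moreover $(\min\{M,1\}-Z)^+\le(M-Z)^+/\max\{M,1\}$. The expectation of the left-hand side is thus at most $m^{-3/2}+m^{-4}\le1/m$. Together with Step 1, this gives $\mathbb E(R-Z)^+\le3/m$. Since $\sum_jY_j\ge W+Z$, the claim follows. ∎

### 3.3 A relaxation solved by dynamic programming

Fix $\nu\in\mathcal M$. A *fractional choice* on $I\subset[n]$ is a family $x_{i\mu}\ge0$ with $\sum_\mu x_{i\mu}=1$ for each $i\in I$. Here $\mu$ ranges over the light laws in $\mathcal L$ with $\rho_i(\mu)<\infty$, which include $\delta_0$. The *cost* of $x$ is $\sum_{i,\mu}x_{i\mu}\rho_i(\mu)$.

**Definition 5.** A *plan* is a complete binary tree of height $h$ in which each node $v$ carries a possibly empty interval $I_v\subset[n]$, a law $\nu_v\in\mathcal M$, and a tolerance $\beta_v\in(m2^h)^{-1}\mathbb N_0$. The root carries $[n]$ and $\nu$, and $\sum_v\beta_v\le28/m$. Each node is of one of the following kinds.

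- An *internal node* has children $v'$ and $v''$. The interval $I_v$ is the concatenation of $I_{v'}$ and $I_{v''}$, and $\Delta(\nu_{v'},\nu_{v''};\nu_v)\le\beta_v$.
- A *single leaf* has $I_v=\{i\}$ and $\Delta(\nu_v^-;\nu_v)\le\beta_v$, where $\nu_v^-$ is the rounding of $\nu_v$ to $\mathcal L$. Its cost is $\rho_i(\nu_v^-)$.
- A *pooled leaf* carries a fractional choice $x$ on $I_v$ and the law of a vector $(S,N,R)$. Here $S\sim\nu_v$, $N\in\{0,\dots,m^3\}^K$, the law of $R$ is in $\mathcal M$, and for all $k$ and $l$,
$$
\mathbb EN_k\le\sum_{i,\mu}x_{i\mu}p_k(\mu),\qquad T_l(R)\le\sum_{i,\mu}x_{i\mu}t_l(\mu),\qquad\mathbb E(S-a\cdot N-R)^+\le\beta_v . \tag{5}
$$
Its cost is that of $x$.

The cost of a plan is the sum of the costs of its leaves.

**Lemma 3.3.** *For every allocation $(X_i)_i$ of a variable $S\sim\nu$ with finite total risk, there is a plan of cost at most $\sum_i\rho_i(X_i)$.*

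*Proof.* By Lemma 3.1 there are $Y_i\le X_i$ with laws in $\mathcal L$ and $\sum_i\mathbb E(X_i-Y_i)\le8/m$. If the law of $Y_i$ is not light, then $\mathbb EY_i>m^{-13}$. As $\sum_iY_i\le1$, there are fewer than $m^{13}$ such agents. Make each of them a single leaf, and make the intervals of remaining agents pooled leaves. This uses at most $2m^{13}\le2^h$ leaves. Complete the tree with empty pooled leaves.

Put $\Sigma_v=\sum_{i\in I_v}Y_i$. At the root let $S_v=S$. At any other node use Lemma 3.1 to choose $S_v\le\Sigma_v$ with law $\nu_v\in\mathcal M$ and

$$
\mathbb E(\Sigma_v-S_v)\le\frac4{mh}\big(\mathbb E\Sigma_v+2^{-h}\big).
$$

These bounds sum to at most $8/(mh)$ on each level, and to at most $8/m$ over all $h$ levels. We now add up the deficits of the three kinds of nodes.

At an internal node,
$$
(S_v-S_{v'}-S_{v''})^+\le(\Sigma_{v'}-S_{v'})+(\Sigma_{v''}-S_{v''}),
$$
with the extra term $\sum_i(X_i-Y_i)$ at the root. The internal nodes thus contribute at most $16/m$.

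At a single leaf the deficit is at most $4(\mathbb ES_v+1/n)/m$, so these leaves contribute at most $8/m$. The cost of such a leaf is at most $\rho_i(X_i)$, by monotonicity.

At a pooled leaf, let $x$ assign to agent $i$ the law of $Y_i$. Its cost is at most $\sum_{i\in I_v}\rho_i(X_i)$. Let $N_k$ be the number of $i\in I_v$ with $Y_i\in J_k$, which is at most $m^3$. Let $R\le\sum_{i\in I_v}Y_i\mathbf 1_{\{Y_i<a_1\}}$ be obtained by rounding the law of this sum to $\mathcal M$. The first two conditions in (5) hold, the second by monotonicity and subadditivity of $T_l$. Since $y-a_k\le y/m$ on $J_k$, the deficits of all pooled leaves sum to at most $1/m+8/(mh)\le2/m$.

The total is at most $26/m$. Let $\beta_v$ be the deficit at $v$, rounded up to a multiple of $(m2^h)^{-1}$. There are fewer than $2^{h+1}$ nodes, so $\sum_v\beta_v\le28/m$. ∎

**Lemma 3.4.** *If a plan of finite cost exists, a plan of minimal cost can be computed in time $n^{O(m)}2^{O(m\log^2m)}$, evaluating the $\rho_i$ only on $\mathcal L$.*

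*Proof.* For each height, interval, law in $\mathcal M$ and bound on the total tolerance, we compute the least cost of a subtree with these data. There are $n^2\,2^{O(m\log^2m)}$ such entries.

A single leaf is evaluated directly. For a pooled leaf, enumerate the law of $R$ in $\mathcal M$. Once it is fixed, the $T_l(R)$ are constants. Minimizing the cost under (5) is then a linear program in $x$ and in the joint law of $(S,N,R)$. It has at most $n|\mathcal L|+|G(mh,h)|^2(m^3+1)^K$ variables, and $(m^3+1)^K=2^{O(m\log^2m)}$.

For a positive height, enumerate the splitting of the interval, the laws of the two children, and the division of the tolerance. The condition on $\Delta(\nu_{v'},\nu_{v''};\nu_v)$ is checked by a linear program of size polynomial in $m$. The costs of the two subtrees have already been computed. Backtracking gives an optimal plan. ∎

**Lemma 3.5.** *From a plan of finite cost one can compute, in time polynomial in its size, laws $\mu_1,\dots,\mu_n\in\mathcal L$ such that $\sum_i\rho_i(\mu_i)$ is at most the cost of the plan and $\Delta(\mu_1,\dots,\mu_n;\nu)\le33/m$.*

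*Proof.* Let $H$ be the set of agents in single leaves. For $i\in H$ put $\mu_i=\nu_v^-$, where $v$ is the leaf of $i$.

The pooled leaves together define a fractional choice $x$ on $[n]\setminus H$. Consider the fractional choices whose support lies in that of $x$ and which have the same $K+m$ totals $\sum x_{i\mu}p_k(\mu)$ and $\sum x_{i\mu}t_l(\mu)$. They form a polytope, and we compute a vertex of least cost. It has at most $n-|H|+K+m$ non-zero coordinates. Hence all but at most $K+m\le m^2$ agents put their full weight on one law, which we take as $\mu_i$. The exceptional agents receive $\mu_i=\delta_0$.

The cost has not increased. Each total of the $p_k$ has fallen by at most $m^2m^{-10}\le m^{-3}$. Each total of the $t_l$ has fallen by at most $m^2a_1=m^{-1}$.

To bound the deficit, glue the couplings of the plan from the root downwards. Start with $S\sim\nu$. Given the variable at an internal node, draw those of its children from a coupling attaining the deficit. Draw $Y_i\sim\mu_i$ at each single leaf in the same way. At each pooled leaf draw $(N^v,R^v)$ from the prescribed conditional law. Put $N=\sum_vN^v$ and $R=\sum_vR^v$. Telescoping along the tree gives

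$$
\mathbb E\Big(S-\sum_{i\in H}Y_i-a\cdot N-R\Big)^+\le\sum_v\beta_v\le\frac{28}m .
$$

Since $S\le1$, we may replace $a\cdot N+R$ here by its minimum with $1$. By (5) and the subadditivity of $T_l$, the pair $(N,R)$ satisfies (4) for the light laws $(\mu_i)_{i\notin H}$. Proposition 3.2 supplies the remaining $Y_i$, at an additional deficit of at most $5/m$. ∎

### 3.4 From laws to a network

The next lemma uses a known linear program over partial sums; compare [17].

**Lemma 3.6.** *Given $\mu_1,\dots,\mu_n,\nu\in\mathcal L$, one can compute in time polynomial in $n$ and $m$ a coupling that attains $\Delta(\mu_1,\dots,\mu_n;\nu)$ and has $O(mn\log n)$ atoms.*

*Proof.* The partial sums $\Sigma_i=Y_1+\dots+Y_i$ lie in $[0,n]$ and are multiples of $1/(m2^{\lceil\log_2n\rceil})$. Take as unknowns the laws of the pairs $(\Sigma_{i-1},Y_i)$ and of $(\Sigma_n,S)$. The marginal constraints, the consistency of consecutive pairs, and the objective are all linear in these unknowns.

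A feasible point is a unit flow in a layered graph of polynomial size. Decomposing an optimal flow into paths gives an optimal coupling with polynomially many atoms. Among the couplings supported on these atoms, choose an optimal vertex. Its number of atoms is at most the number of marginal constraints, which is $O(mn\log n)$. ∎

*Proof of Theorem 2.2.* Let $F$ and $q$ be the distribution and quantile functions of $X$. Since $F$ is continuous, $q$ is strictly increasing, $U=F(X)$ is uniform, and $X=q(U)$ almost surely. Define

$$
\psi(u)=\frac1m\Big\lfloor m\,q\Big(\frac{j-1}m\Big)\Big\rfloor\qquad\text{for }u\in\Big(\frac{j-1}m,\frac jm\Big],\quad j\in[m].
$$

Then $\psi(U)\le X$ and $\mathbb E[X-\psi(U)]\le2/m$. The law $\nu$ of $\psi(U)$ belongs to $\mathcal N(m,0)\subset\mathcal L\cap\mathcal M$.

Multiplying an allocation of $X$ by $\psi(U)/X$ gives an allocation of $\psi(U)$ with no larger risks. By Lemma 3.3, an optimal plan for $\nu$ costs at most $V(X)$. Lemmas 3.4 and 3.5 then give laws with

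$$
\sum_i\rho_i(\mu_i)\le V(X),\qquad\Delta(\mu_1,\dots,\mu_n;\nu)\le33/m .
$$

Let $(s^t,y^t)\in[0,1]\times[0,1]^n$, for $t=1,\dots,T$, be the atoms of the coupling from Lemma 3.6. Denote their probabilities by $\pi_t>0$ and order them so that $s^1\le\dots\le s^T$. Put $u_0=0$ and $u_t=\pi_1+\dots+\pi_t$. Since $\psi$ is the quantile function of $\nu$, it equals $s^t$ on $(u_{t-1},u_t]$. Letting $u\downarrow u_{t-1}$ in the definition of $\psi$ shows that $s^t\le q(u_{t-1})$.

Scale $y^t$ down to a vector $z^t$ with $\sum_iz_i^t=\min\{s^t,\sum_iy_i^t\}$. Let $\varphi_t$ be the continuous trapezoid function that vanishes outside $(q(u_{t-1}),q(u_t))$ and equals $1$ on

$$
\big[\,q(u_{t-1}+\pi_t/(2m)),\ q(u_t-\pi_t/(2m))\,\big].
$$

Set $f=\sum_tz^t\varphi_t$. This map is continuous and piecewise affine, vanishes at $0$, and has at most $3T+1$ breakpoints. It is therefore a network with $O(mn\log n)$ neurons. Clearly $f_i\ge0$. Where $\varphi_t(x)>0$ we have $\sum_if_i(x)\le s^t\le x$.

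On the event $\{U\in(u_{t-1},u_t]\}$ we have $f_i(X)\le y_i^t$. The law of $f_i(X)$ is thus $\preceq\mu_i$, which gives the first inequality in (2). For the second,

$$
\mathbb E\sum_if_i(X)\ge\Big(1-\frac1m\Big)\sum_t\pi_t\min\Big\{s^t,\sum_iy_i^t\Big\}\ge e(\nu)-\frac{34}m\ge\mathbb EX-\frac{36}m .
$$

The bounds on time and on evaluations follow from Lemmas 3.4–3.6. ∎

*Remark 3.* If $X$ has atoms, write $X=q(U)$ with $U$ uniform on an extension. The shares equal to $z^t$ on $\{U\in(u_{t-1},u_t]\}$ then sum to at most $X$ and satisfy both inequalities in (2). Continuity of $F$ is only needed to express the shares as a continuous function of $X$.

**The case of distortion risk measures.** For this class the family $\mathcal L$ need not be enumerated.

**Proposition 3.7.** *If $\rho_i=\rho_{g_i}$ for all $i$, and the $g_i$ can be evaluated, the running time in Theorem 2.2 can be reduced to $n^{O(1)}2^{O(\varepsilon^{-1}\log^2(2/\varepsilon))}$.*

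*Proof.* The factor $n^{O(m)}$ arises only from the variables $x_{i\mu}$. Let $0=y_0<\dots<y_d=1$ be the grid of $\mathcal L$. A law $\mu\in\mathcal L$ corresponds to the non-increasing sequence of grid values $w_j=\mu([y_j,1])$, with $w_0=1$ and $w_{d+1}=0$. Fix the value $w\le m^{-10}$ of the term $\mu([a_1,1])$ of this sequence. The admissible sequences are then the paths of a layered graph with vertices $(j,w_j)$, and

$$
\rho_i(\mu)=\sum_{j=1}^d(y_j-y_{j-1})g_i(w_j),\qquad p_k(\mu)=\sum_{y_j\in J_k}(w_j-w_{j+1}),
$$

$$
t_l(\mu)=\sum_{0<y_j<a_1}(y_j-y_{j-1})\min\{w_j-w,\ l/m\}.
$$

All these quantities are sums of edge weights. We may therefore replace $(x_{i\mu})_\mu$ by a unit flow in the disjoint union of these graphs over $w$, which has size polynomial in $m\log n$. Path decomposition turns an optimal flow into a fractional choice with polynomially many non-zero entries. The rest of the algorithm is unchanged. ∎

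## 4 Lower bounds

All the hard instances below use $2$-Lipschitz law-invariant monetary risk measures. Two of the constructions rely on the pseudometric

$$
D(\mu,\nu)=\min_{c\in\mathbb R}\int_0^1|q_\mu(u)-q_\nu(u)-c|\,du
$$

on compactly supported laws. Suppose that $\Phi$ is $1$-Lipschitz for $D$ and $\Phi(\delta_0)=0$. Then $e+\Phi$ is a $2$-Lipschitz law-invariant monetary risk measure. Indeed, $\Phi$ is unaffected by translations, and $Y\le Z$ implies $|\Phi(Z)-\Phi(Y)|\le\mathbb E(Z-Y)$.

### 4.1 The number of evaluations

**Theorem 4.1.** *There are constants $c,\varepsilon_0>0$ such that the following holds for all $n\ge2$ and $\varepsilon\le\varepsilon_0$. Let $X$ be uniform on $[1/2,1]$. Suppose that a randomized algorithm, given any $n$ law-invariant $2$-Lipschitz monetary risk measures, returns $V(X)$ within $\varepsilon$ with probability at least $2/3$. Then it makes at least $\frac13n^{c/\varepsilon}$ evaluations in the worst case, even if it may evaluate the risk measures at arbitrary laws.*

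*Proof.* Let $m=\lfloor1/(4096\varepsilon)\rfloor$, which is at least $8$ for a suitable $\varepsilon_0$, and let $r=\lfloor\log_2n\rfloor$. By the Varshamov–Gilbert bound [19, Lemma 2.9], there is a set $\mathcal B\subset\{0,1\}^{r\times m}$ with at least $2^{rm/8}$ elements at pairwise Hamming distance at least $rm/8$.

We associate a law $\mu_b$ with each $b\in\mathcal B$. For $j\in[r]$ put $\theta_j=2^j/(8nr)$, and divide $[2^{-j-2},2^{-j-1})$ into $m$ equal half-open cells. On the $l$-th cell from the left set

$$
\bar F_{\mu_b}=\theta_j\Big(2-\frac{l-b_{jl}}m\Big).
$$

Set $\bar F_{\mu_b}=2\theta_r$ on $[0,2^{-r-2})$ and $\bar F_{\mu_b}=0$ on $[1/4,\infty)$. This function is non-increasing. It defines a law on $[0,1/4]$ with

$$
\mu_b(\{0\})\ge\frac34,\qquad\frac1{32n}\le e(\mu_b)\le\frac1{8n}.
$$

Each differing bit contributes $1/(32nrm^2)$ to the distance $W_1(\mu_b,\mu_{b'})$. All the quantile functions vanish on $(0,3/4)$, so $D=W_1$ among these laws and $\delta_0$. With $\tau=1/(512nm)$ we obtain

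$$
D(\mu_b,\mu_{b'})\ge2\tau\quad(b\ne b'),\qquad D(\mu_b,\delta_0)\ge\tau .
$$

In the *null instance* all agents use the expectation, and $V(X)=3/4$. In *instance $b$*, agent $n$ uses the expectation and the others use

$$
\rho^b(\mu)=e(\mu)-\big(\tau-D(\mu,\mu_b)\big)^+ .
$$

For $i<n$ let $X_i=q_{\mu_b}(U_i)$, where $U_i$ is the fractional part of $2X+i/(n-1)$. Each $X_i$ has law $\mu_b$. Exactly one $U_i$ lies in each of the $n-1$ equal subintervals of $[0,1)$, so by monotonicity of $q_{\mu_b}$,

$$
\sum_{i<n}X_i\le\tfrac14+(n-1)e(\mu_b)<\tfrac12\le X .
$$

Giving the rest to agent $n$ shows that $V(X)\le3/4-(n-1)\tau\le3/4-4\varepsilon$ in instance $b$.

An evaluation at $\mu$ distinguishes instance $b$ from the null instance only if $D(\mu,\mu_b)<\tau$. This holds for at most one $b$. The acceptable outputs for the two instances are disjoint. Hence, for every $b$, the run on the null instance contains such an evaluation with probability at least $1/3$. Its expected number of evaluations is therefore at least $|\mathcal B|/3\ge n^{m/16}/3$. ∎

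On these instances any network as in Theorem 2.2 has total risk in $[V(X)-2\varepsilon,V(X)]$, and $n$ further evaluations reveal this number. The optimal number of evaluations in Theorem 2.2 is thus $n^{\Theta(1/\varepsilon)}$ for small $\varepsilon$. The running time (3) has the same form when $\log n\ge\log^2(2/\varepsilon)$. For smaller $n$ we do not know the exact order of the optimal running time.

### 4.2 Convolution of two distortion risk measures

The inf-convolution is known explicitly for Range Value at Risk [5] and for mixtures of Expected Shortfalls [12]. The risk measures in the next theorem are finite mixtures of Range Values at Risk.

**Theorem 4.2.** *The following problem is NP-hard, even when all numbers are rationals with numerator and denominator written in unary. The input consists of $\varepsilon>0$, a finitely supported law of $X$ on $[0,1]$, and two continuous piecewise linear distortions $g_1,g_2$ with slopes in $\{0,2\}$. The task is to compute $\rho_{g_1}\square\rho_{g_2}(X)$ within $\varepsilon$. The same holds if bounded shares of arbitrary sign are allowed.*

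*Proof.* We reduce from 3-Partition [8]. Given positive integers $s_1,\dots,s_{3k}$ in unary with sum $kb$, it is NP-complete to decide whether they can be split into $k$ groups of sum $b$.

Put $w=kb+1$ and $Q=k(w+b)$. Let $X$ take each *anchor value* $t\in\{0,\dots,k-1\}$ with probability $w/Q$, and each *item value* $2kj$, for $j\in[3k]$, with probability $s_j/Q$. We rescale to $[0,1]$ at the end. Define

$$
\Gamma_1=\{0,\tfrac1k,\dots,1\},\qquad\Gamma_2=\{0,1\}\cup\{(s_j+\dots+s_{3k})/Q:\ j\in[3k]\},
$$

and $g_i(u)=u+\operatorname{dist}(u,\Gamma_i)$. For bounded $Y$,

$$
\rho_{g_i}(Y)=\mathbb EY+\int_{\mathbb R}\operatorname{dist}\big(\mathbb P(Y>y),\Gamma_i\big)\,dy. \tag{6}
$$

In particular, the inf-convolution is at least $\mathbb EX$.

Suppose that a partition exists, and number its groups $0,\dots,k-1$. Let $X_1=t$ when $X$ is the anchor value $t$ or the value of an item in group $t$. Let $X_2=X-X_1$. Then $X_1$ is uniform on $k$ points. The share $X_2$ vanishes on the anchors, and on the items it is positive and strictly increasing in $j$. The tail function of $X_i$ thus takes values in $\Gamma_i$, and the inf-convolution equals $\mathbb EX$.

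Conversely, suppose that bounded $X_1,X_2$ of any sign have sum $X$ and total risk less than $\mathbb EX+1/(8Q)$. We construct a partition.

Round the tail function of $X_i$ to the nearest point of $\Gamma_i$, breaking ties downwards. The result agrees almost everywhere with a tail function. Let $Y_i$ have the corresponding law and be monotonically coupled with $X_i$. By (6), $\mathbb E|X-Y_1-Y_2|<1/(8Q)$. The event

$$
E=\{|X-Y_1-Y_2|\le1/8\}
$$

therefore satisfies $\mathbb P(E^c)<1/Q$.

The variable $Y_1$ takes at most $k$ values and $Y_2$ takes at most $3k+1$. After moving a constant from one to the other, the smallest value of $Y_2$ is $0$, and $\mathbb P(Y_2>0)\le kb/Q$. For each anchor $t$, the event $E\cap\{X=t,\,Y_2=0\}$ has probability greater than $(w-kb-1)/Q=0$. So $Y_1$ has a value $\alpha_t$ within $1/8$ of $t$. These are all the values of $Y_1$, and each has probability $1/k$.

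On $E\cap\{Y_2=y\}$ we now have $X\in[y-\frac14,\,y+k-\frac34]$. If such an interval contains an item value, it contains no other value of $X$. For $y=0$ it contains no item value. Each of the $3k$ item values occurs on $E$, since its probability exceeds $\mathbb P(E^c)$. As $Y_2$ has at most $3k$ non-zero values, these correspond bijectively to the items.

It follows that, on $E$, the variable $Y_2$ is a function of $X$ that vanishes on the anchors. The $\alpha_t$ are at least $3/4$ apart, so $Y_1$ is also a function of $X$ on $E$. It equals $\alpha_t$ on anchor $t$, and some $\alpha_{t(j)}$ on item $j$. Comparing probabilities gives

$$
\Big|\frac1k-\frac1Q\Big(w+\sum_{j:\,t(j)=t}s_j\Big)\Big|\le\mathbb P(E^c)<\frac1Q .
$$

Since $1/k=(w+b)/Q$, integrality yields $\sum_{t(j)=t}s_j=b$ for every $t$. This is the required partition.

Finally, divide $X$ by $6k^2$. By positive homogeneity the two cases are separated by $1/(48k^2Q)$. The accuracy $\varepsilon=1/(100k^2Q)$ distinguishes them, and all the data have polynomial unary size. ∎

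### 4.3 Heterogeneous beliefs

Suppose now that agent $i$ applies a risk measure to the law of $X_i$ under a personal probability $\mathbb P_i$, as in [14]. Let $\Omega$ be the product of a finite set of scenarios with $[0,1]$, where the second factor provides lotteries. Let $\mathbb P$ be uniform on $\Omega$. The densities $d\mathbb P_i/d\mathbb P$ depend only on the scenario and are listed in the input.

**Theorem 4.3.** *There is a constant $\gamma>0$ such that computing the inf-convolution within $\gamma$ under heterogeneous beliefs is NP-hard. This holds even if $X=1$, all densities take values in $[1/2,2]$, and all agents use the same explicitly given $2$-Lipschitz monetary risk measure.*

*Proof.* We use Petrank's gap theorem for three-dimensional matching [20]. Given triples $A_1,\dots,A_n$ in a set of $3k$ points, it is NP-hard, for some absolute $\kappa>0$, to distinguish two cases:

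- there are $k$ pairwise disjoint triples;
- every pairwise disjoint family has at most $(1-\kappa)k$ triples.

We may assume $k\ge4$. Take the points as scenarios and regard each $A_i$ as an event, so that $\mathbb P(A_i)=1/k$. Let $\mathbb P_i$ have density $1/2$ on $A_i$ and $(2k-1)/(2k-2)$ elsewhere. Let $\lambda$ be the Bernoulli law with mean $1/(2k)=\mathbb P_i(A_i)$. All agents use

$$
\rho(\mu)=e(\mu)+\min\{D(\mu,\delta_0),D(\mu,\lambda)\}.
$$

If there are $k$ disjoint triples, give $\mathbf 1_{A_i}$ to the corresponding agents and $0$ to the others. The total risk is $1/2$.

Conversely, suppose that an allocation has total risk less than $1/2+\eta$. By monotone coupling on the atomless space $(\Omega,\mathbb P_i)$, the risk of agent $i$ equals $\mathbb E_{\mathbb P_i}X_i+d_i$, where

$$
d_i=\mathbb E_{\mathbb P_i}|X_i-c_i-\mathbf 1_{C_i}|
$$

for some $c_i\in\mathbb R$ and some event $C_i$ with $\mathbb P_i(C_i)\in\{0,1/(2k)\}$. Write $\mathbb E$ for the expectation under $\mathbb P$, and put $o_i=\mathbb E[X_i\mathbf 1_{A_i^c}]$. Since $\mathbb E_{\mathbb P_i}X_i\ge(\mathbb EX_i+o_i)/2$, we have

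$$
\sum_i(d_i+o_i/2)<\eta .
$$

The complement of $A_i\cup C_i$ has $\mathbb P$-probability at least $1-2/k\ge1/2$. On it, $|c_i|\le|X_i-c_i-\mathbf 1_{C_i}|+X_i$. Integrating and using $\mathbb P\le2\mathbb P_i$ gives $|c_i|\le4d_i+2o_i$. Hence

$$
v_i:=\mathbb E|X_i-\mathbf 1_{C_i}|\le6d_i+2o_i,\qquad\mathbb P(C_i\setminus A_i)\le v_i+o_i .
$$

Let $I=\{i:\mathbb P_i(C_i)>0\}$. For $i\in I$ we have $\mathbb P_i(A_i\setminus C_i)=\mathbb P_i(C_i\setminus A_i)$, and so $\mathbb P(A_i\setminus C_i)\le4\,\mathbb P(C_i\setminus A_i)$. Using $\sum_iX_i=1$, we obtain

$$
\mathbb E\Big|1-\sum_{i\in I}\mathbf 1_{A_i}\Big|\le\sum_i(6v_i+5o_i)\le\sum_i(36d_i+17o_i)<36\eta .
$$

It follows that $|I|>(1-36\eta)k$. It also follows that the excess coverage $\sum_\omega(\sum_{i\in I}\mathbf 1_{A_i}(\omega)-1)^+$, summed over the $3k$ points, is less than $108\eta k$. Deleting a triple that contains a multiply covered point reduces this excess by at least one. Repeating this leaves more than $(1-144\eta)k$ pairwise disjoint triples.

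Taking $\eta=\kappa/144$, we conclude that the inf-convolution is at least $1/2+\kappa/144$ in the second case. Any $\gamma<\kappa/288$ therefore distinguishes the two cases. ∎
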